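\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\title{Ruin Constraints and Portfolio Selection in Insurance:
The Exact Distribution-Free Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
An insurer writes contracts during several years, and the business of each
year runs off over the following years. Only the means of the results and
bounds on their covariances are known. In this situation ruin constraints are
usually replaced by stronger variance constraints. We solve the problem with
the ruin probability itself. Among all underwriting rules, those proportional
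to current equity are minimax optimal, simultaneously for ruin probabilities,
expected results and all prudent utilities. Their guaranteed survival
probability is exactly $1/Z$, where $Z$ is given by a linear recursion. We also
determine the largest guaranteed probability of exceeding a target without ever
being ruined. For this criterion one underwrites proportionally up to a fixed
date and follows a Markowitz rule afterwards. Over $T$ years with Sharpe ratio
$s$ and small ruin tolerance $\epsilon$, the best guaranteed expected equity
grows like $\exp(s\sqrt{-T\log(1-\epsilon)})$, whatever the run-off pattern.\\

\noindent{\bf Classifications JEL:} C61, D81, G11, G22, G32
\end{abstract}

\section{Introduction}

Taflin \cite{T1} considers a reinsurance company which selects new business
every year, in view of the claims observed so far. Contracts written at
different dates develop side by side. The company maximizes its expected final
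result, under constraints on its annual returns on equity (ROE) and on its ruin
probabilities. Finding this problem too non-linear for a direct solution, he
bounds the ruin probability by Chebyshev's inequality at each date and sums
over the dates. The resulting quadratic model has an advantage which he
emphasizes, namely that it does not require any particular claims distribution.

This leaves open what the distribution-free optimum really is. The problem
treated here is: \emph{select the portfolio optimally, when the ruin
constraints must hold for every claims process compatible with the given means
and covariances, and profitability is evaluated under the least favourable
such process.} The rule may be any function of the observed history, and the
run-off pattern is arbitrary.

We obtain three groups of results. First, we compute the exact worst-case ruin
probability of every rule which is proportional to equity, and prove that no
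other rule does better (Theorem~\ref{ThA}). The distribution-free version of
the non-linear problem of \cite{T1} is thereby reduced, without loss, to an
explicit finite dimensional program (Corollary~\ref{CorA}). Knowing that the
underwriting years are independent is worth at most a change of the ruin
tolerance from $\epsilon$ to $\epsilon+O(\epsilon^2)$, uniformly in the horizon
(Theorem~\ref{ThI}).

Second, we solve the problem of finishing above a given target without being
ruined on the way (Theorem~\ref{ThB}). This is the dynamic form of Roy's
safety-first problem \cite{Roy}, with ruin monitored at every date. Its
solution joins the proportional rule to the mean-variance rule of \cite{T2}.
The least favourable claims process also has two phases. In the first it
threatens ruin, and in the second it withholds all profit unless a windfall
occurs.

Third, for stationary data we find the growth rate compatible with a ruin
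constraint, show how much of it the quadratic model loses
(Theorem~\ref{ThC}), and obtain a closed formula for the target problem
(Theorem~\ref{ThD}).

Let us place these results among earlier ones. For one period, Cantelli's
inequality gives the exact answer; see \cite{EOO,CHZ} for portfolio selection
under worst-case risk measures with given moments. For a martingale without
control, sharp bounds are due to Marshall \cite{Mar} and to Dubins and Savage
\cite{DS}. The multiperiod safety-first and bankruptcy control models of
\cite{LCN,ZLW} optimize Chebyshev bounds, as does \cite{T1}. Rujeerapaiboon,
Kuhn and Wiesemann \cite{RKW1,RKW2} study constant-mix portfolios and products
of returns under unconditional moment information. Yang \cite{Yang} derives a
Bellman equation for distributionally robust safety probabilities, when the
law is constrained separately in each period, and solves it numerically. For a
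known Brownian model the target problem was solved by Kulldorff \cite{Kul} and
Browne \cite{Bro}. We know of no earlier exact solution of the
distribution-free target problem with ruin, even for one-year contracts, nor of
the ruin constrained problem with run-off.

Some of our tools are classical. The lower bound in Theorem~\ref{ThA} is an
instance of the second moment method. A single stage of our extremal laws is
the construction of Marshall and Olkin \cite{MO}. Worst-case martingales which
either grow or are absorbed at zero appear in the inventory problem of Xin and
Goldberg \cite{XG}.

We do not solve the problem of \cite{T1} for one fixed law. Also, we take
reserves to be best estimates and solvency margins to be zero, and we allow
market limits only when they are proportional to equity. The model and the
results are in \S\ref{Model}, and the proofs are in \S\ref{Proofs}.

\section{The model and main results}
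\label{Model}

\subsection{General non-linear model}

The dates are $0,1,\ldots,n$ and there are $N$ types of contracts. The
accumulated results, at date $t>k$, of the unit contracts written at date $k$
form the vector
\[
 u(k,t)=\mu_k+\sum_{k<r\le t}X(k,r)\in\RR^N .
\]
Let $\FF_t$ be generated by the $X(k,r)$ with $k<r\le t$. The data are the
initial equity $K(0)>0$, the vectors $\mu_k$ and positive semi-definite
matrices $\Gamma(k,t)$, $0\le k<t\le n$. We write
$|z|_{k,t}^2=z\cdot\Gamma(k,t)z$. Let $\PP$ be the set of all laws of the array
$X$, with finite second moments, such that
\begin{itemize}
\item $h_1$) $E(X(k,t)\mid\FF_{t-1})=0$,
\item $h_2$) $E(X(k,t)X(k,t)^{\top}\mid\FF_k)\le\Gamma(k,t)$, as quadratic
 forms,
\item $h_3$) $E(X(j,t)X(k,t)^{\top}\mid\FF_k)=0$ for $j<k<t$.
\end{itemize}
Hypothesis ($h_1$) says that reserves are unbiased. Hypotheses ($h_2$) and
($h_3$) concern only what is known when a contract is written. They hold if
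the underwriting years are mutually independent and $X(k,t)$ is centred with
covariance $\Gamma(k,t)$.

If $\eta(k)\in\RR^N$ is the business written at date $k$, then the accumulated
result is $U(t)=\sum_{k<t}\eta(k)\cdot u(k,t)$ and the equity is
$K(t)=K(0)+U(t)$. Thus
\begin{equation}\label{EqK}
 K(t)=K(t-1)+\mu_{t-1}\cdot\eta(t-1)+M(t),\qquad
 M(t)=\sum_{k<t}\eta(k)\cdot X(k,t).
\end{equation}
The time of ruin is $\tau=\min\{t: K(t)\le0\}$, with
$\min\emptyset=\infty$.\footnote{In \cite{T1} ruin means $K(t)<0$. Counting
zero equity as ruin ensures that the worst cases are attained.}

Let $B_k$ be a non-empty subset of $\{f\in\RR^N:1+\mu_k\cdot f>0\}$. It is the
set of permitted ratios of business to equity. A \emph{rule} is a sequence of
Borel functions $\eta(k)$ of the history $(X(j,r))_{j<r\le k}$, such that
$\eta(k)\in K(k)B_k$ for $k<\tau$ and $\eta(k)=0$ for $k\ge\tau$. As in
\cite{T1}, there is no external randomization, and the run-off continues after
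underwriting has ceased.

A \emph{plan} is a deterministic sequence $f=(f_k)_{0\le k<n}$ with
$f_k\in B_k$. Its \emph{proportional rule} is $\eta(k)=K(k)f_k$ for $k<\tau$.
With a plan we associate the quantities
\begin{equation}\label{Eqy}
 y_t=K(0)\prod_{k<t}(1+\mu_k\cdot f_k),\qquad z_k=y_kf_k,\qquad
 w_{k,t}=\frac{|z_k|_{k,t}^2}{y_t^2},
\end{equation}
and
\begin{equation}\label{EqZ}
 Z_0=1,\qquad Z_t=Z_{t-1}+\sum_{k<t}w_{k,t}Z_k .
\end{equation}
Equivalently, $Z_t$ is the sum of the products $\prod w_{k,r}$ over all
families of pairwise disjoint intervals $]k,r]\subset\,]0,t]$. It is the
partition function of a gas of hard rods.

Let $\mathcal U$ be the set of functions $\psi$ on $]0,\infty[$ for which
$\psi(x)/x$ is non-negative, non-increasing and convex. It contains $\psi=1$
and $\psi(x)=x$. More generally, the formula
$\psi(x)/x=\psi(0+)/x+\int_0^1\psi'(vx)\,dv$ shows that it contains every
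prudent utility, by which we mean that $\psi(0+)\ge0$ and that $\psi'$ is
non-negative, non-increasing and convex. Ruin is given utility zero, so
$\psi(0+)$ is a penalty for ruin.

\begin{theorem}\label{ThA}
(i) For the proportional rule of a plan $f$, for all $P\in\PP$, all $t$ and all
$\psi\in\mathcal U$,
\begin{equation}\label{EqA}
 P(\tau>t)\ge\frac1{Z_t},\qquad
 E\bigl(\psi(K(t));\,\tau>t\bigr)\ge\frac{\psi(y_tZ_t)}{Z_t}.
\end{equation}
(ii) For every rule there are a plan $f$ and a finitely supported law
$P\in\PP$ such that, for all $t$,
\[
 P(\tau>t)=1/Z_t,\qquad K(t)=y_tZ_t\,1_{\{\tau>t\}}\quad P\text{-a.s.}
\]
If the rule is proportional, then $f$ is its own plan.
\end{theorem}

All the bounds (\ref{EqA}) are therefore sharp. Moreover, every rule is
dominated by a single proportional rule, for all dates and all these worst-case
criteria at once.

We now formulate the optimization problem. Given $c(t)\ge0$ and
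$0\le\epsilon(t)<1$, a rule is feasible if, under every $P\in\PP$, it is square
integrable and satisfies
\begin{itemize}
\item $c_1$) $E(U(t+1)-U(t))\ge c(t)E(K(t))$, $0\le t<n$ (ROE),
\item $c_2$) $P(\tau\le t)\le\epsilon(t)$, $1\le t\le n$ (ruin).
\end{itemize}
These correspond to the constraints ($c_3$) and ($c_4$) of \cite{T1}. Let
$V(\epsilon)$ be the supremum of $\inf_{P\in\PP}E(U(n))$ over the feasible
rules.

\begin{corollary}\label{CorA}
$V(\epsilon)$ is the supremum of $y_n-K(0)$ over the plans satisfying
\begin{equation}\label{EqProg}
 \mu_t\cdot f_t\ge c(t)\quad(0\le t<n),\qquad
 Z_t\le\frac1{1-\epsilon(t)}\quad(1\le t\le n).
\end{equation}
A feasible rule exists if and only if such a plan exists, and the proportional
rule of an optimal plan is an optimal rule.
\end{corollary}

In particular, a feasible problem with compact sets $B_k$ has a solution.

\begin{remark}\label{RmA}
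If all business is written at date $0$ and $\mu_0=0$, then the first bound in
(\ref{EqA}) is Marshall's inequality \cite{Mar}. For one-year contracts, i.e.
$\Gamma(k,t)=0$ for $t>k+1$, it is a product of Cantelli bounds.
Theorem~\ref{ThA} also covers an initial run-off, as a contract written at date
$0$ with prescribed volume, and dividends fixed one year ahead, as contracts
with mean $-1$ and variance zero. For a holding, the lines of all subsidiaries
are put into one vector. If transfers keep fixed positive shares of the equity
in the subsidiaries, then each subsidiary fails exactly at $\tau$. The shares
are arbitrary, which is the degeneracy observed in \cite{T1}.
\end{remark}

From now on we assume the following hypothesis.
\begin{itemize}
\item $h_4$) $B_k$ is a closed convex cone, and every non-zero $z\in B_k$
 satisfies $\mu_k\cdot z\ge0$ and $\sum_{t>k}|z|_{k,t}^2>0$.
\end{itemize}
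An example is positive underwriting in profitable lines with a non-singular
covariance matrix.

Under the law in Theorem~\ref{ThA}(ii), different underwriting years are
uncorrelated but dependent. The next result shows that this dependence matters
only to second order. Let $V_0(\epsilon)$ be defined like $V(\epsilon)$, with
$\PP$ replaced by its subset $\PP_0$ of laws under which all the $X(k,t)$ are
mutually independent.

\begin{theorem}\label{ThI}
Let $\epsilon(t)\le1/10$ for all $t$. Define, date by date,
\[
 L=-\log(1-\epsilon),\qquad L'=L(1+4L)^2,\qquad
 \tilde\epsilon=\frac{L'}{(1-\epsilon)^2(1-L')^2}=\epsilon+O(\epsilon^2).
\]
Then $V(\epsilon)\le V_0(\epsilon)\le V(\tilde\epsilon)$.
\end{theorem}

\subsection{Target model}

Profitability can also be required in probability. For a target $G\ge K(0)$,
let
\[
 W(G)=\sup_{\eta}\ \inf_{P\in\PP}\ P\bigl(\tau>n,\ K(n)>G\bigr),
\]
where the supremum is over all rules. The indicator of $]G,\infty[$ is not in
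$\mathcal U$, so Theorem~\ref{ThA} does not apply to it.

Starting from $a_n=1$, define backwards in $k$
\begin{equation}\label{Eqa}
 H_k=\sum_{r>k}a_r\Gamma(k,r),\qquad
 \frac1{a_k}=\frac1{a_{k+1}}+\mu_k\cdot\phi_k ,
\end{equation}
where $\phi_k$ maximizes $2\mu_k\cdot z-z\cdot H_kz$ on $B_k$. A maximizer
exists by ($h_4$), and $0<a_0\le\dots\le a_n$. When $\phi_k=H_k^{-1}\mu_k$,
this is a rewriting of the mean-variance recursion (A.11)--(A.13) of
\cite{T2}. Put
\[
 \beta_t=\frac{a_t^{-1/2}-1}{G},\qquad
 q_t^{\beta}(x)=1-a_t\bigl(1+\beta(G-x)\bigr)_+^2\quad(\beta\ge0),
\]
where $v_+^2$ means $(\max(v,0))^2$. Then $\beta_0\ge\dots\ge\beta_n=0$, and
$q_t^\beta(0)$ has the sign of $\beta_t-\beta$. For a plan $f$, put
\begin{equation}\label{EqF}
 F_t(\beta)=\frac{q_t^\beta(y_tZ_t)}{Z_t}-\beta^2A_t,\qquad
 A_t=\sum_{k<t<r}a_rZ_k|z_k|_{k,r}^2 .
\end{equation}
The term $\beta^2A_t$ is the charge for the business still in run-off at
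date $t$.

\begin{theorem}\label{ThB}
We have
\begin{equation}\label{EqW}
 W(G)=\sup\{F_t(\beta):\ f\text{ a plan},\ 0\le t<n,\
 \beta_{t+1}\le\beta\le\beta_t\}.
\end{equation}
For such $f,t,\beta$, with $\beta>0$, consider the rule given before ruin by
\begin{equation}\label{EqRule}
 \eta(k)=\begin{cases}
 K(k)f_k,&k<t,\\
 a_k\bigl(G+\beta^{-1}-K(k)\bigr)_+\phi_k,&k\ge t.
 \end{cases}
\end{equation}
It satisfies $P(\tau>n,\ K(n)>G)\ge F_t(\beta)$ for every $P\in\PP$.
\end{theorem}

Thus one change of regime, at a deterministic date, is enough for every run-off
pattern. The second regime in (\ref{EqRule}) is the mean-variance rule aiming
at $G+\beta^{-1}$ (cf. \cite{LN} for one-year contracts).

\begin{remark}\label{RmB}
For one-year contracts, Theorems \ref{ThA} and \ref{ThB} and
Corollary~\ref{CorA} remain true, with the same values, when $\PP$ is replaced
by $\PP_0$.
\end{remark}

\subsection{Basic model}

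Suppose that business is written at the dates $0,\ldots,T-1$ and is settled
within $d$ years, so that $n=T+d-1$, $\Gamma(k,t)=0$ for $t>k+d$, and
$B_k=\{0\}$ for $k\ge T$. For $k<T$, let $B_k=B$, $\mu_k=\mu$ and
$\sum_t\Gamma(k,t)=\Gamma$ be independent of $k$. We write
$|z|^2=z\cdot\Gamma z$ and suppose that the annual Sharpe ratio
\[
 s=\max\{\mu\cdot z:\ z\in B,\ |z|=1\}
\]
is positive.

\begin{theorem}\label{ThC}
Let $c(t)=0$, $\epsilon(t)=\epsilon>0$ and $L=-\log(1-\epsilon)$, and suppose
that $s^2d\,\epsilon/(1-\epsilon)\le1/16$.

(i) For every $T$,
\[
 0\le\log\Bigl(1+\frac{V(\epsilon)}{K(0)}\Bigr)-s\sqrt{LT}
 \le\frac14+sd\sqrt L\,(e^{L/2}-1).
\]

(ii) Let $d=1$ and fix any law in $\PP_0$ with covariances equal to $\Gamma$.
If a square integrable rule satisfies
\begin{equation}\label{EqQ}
 \sum_{t\le T}\frac{\operatorname{Var}K(t)}{(EK(t))^2}\le\epsilon,
\end{equation}
then
\[
 \log\frac{EK(T)}{K(0)}\le\frac{s^2}{\sqrt{1+s^2}}\sqrt{\epsilon T}+C,
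\]
where $C$ depends only on $s$ and $\epsilon$.
\end{theorem}

By (i), a company under an overall ruin constraint cannot guarantee a fixed
positive ROE for ever if it retains its profits. The sustainable rate is
asymptotic to $s\sqrt{L/T}$, and run-off changes only a bounded term in the
logarithm of the final expected equity. Condition (\ref{EqQ}) follows from the
quadratic constraint ($c_4'$) of \cite{T1}, with the tolerances required there
to imply the ruin constraint. By (ii), the quadratic model asymptotically
obtains at most the fraction $s/\sqrt{1+s^2}$ of the attainable growth rate.
For $s=0.3$ this is less than $29\%$.

For many short periods the target problem has a closed form solution.

\begin{theorem}\label{ThD}
Let $d=1$, and fix $\Theta>0$ and $x=K(0)/G\in\,]0,1[$. If $T\to\infty$ with
$s^2=\Theta/T$, then
\begin{equation}\label{EqD}
 W(G)\longrightarrow
 \max_{0<\gamma\le1}\bigl(x^{\gamma}-e^{-\Theta}x^{2-1/\gamma}\bigr).
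\end{equation}
\end{theorem}

This is the distribution-free counterpart of the Brownian value
$\mathcal N(\mathcal N^{-1}(x)+\sqrt\Theta)$ of \cite{Kul,Bro}, where
$\mathcal N$ is the normal distribution function. For $x=1/2$ and $\Theta=1$,
formula (\ref{EqD}) gives about $0.37$, and the Brownian value is about $0.84$.

\section{Proofs}
\label{Proofs}

We begin with two lemmas. The first is used for the lower bounds. The second
supplies the least favourable laws.

\begin{lemma}\label{LemV}
If $P\in\PP$ and the rule is square integrable, then
$E(M(t)\mid\FF_{t-1})=0$ and
$E(M(t)^2)\le\sum_{k<t}E(|\eta(k)|_{k,t}^2)$.
\end{lemma}
Proof: Conditioning on $\FF_k$, ($h_2$) gives
$E((\eta(k)\cdot X(k,t))^2)\le E(|\eta(k)|_{k,t}^2)$. For $j<k$, both $\eta(j)$
and $\eta(k)$ are $\FF_k$-measurable, so the cross terms vanish by ($h_3$). The
conditional mean vanishes by ($h_1$).\\

Divide each date $t\ge1$ into one or two successive \emph{stages}. To each
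stage of date $t$ attach positive semi-definite matrices $S_k$ and vectors
$e_k\in\RR^N$, $k<t$, in such a way that the sum of $S_k$ over the stages of
that date is $\Gamma(k,t)$. Starting from $p=1$, pass at each stage from $p$ to
$p'$ by
\begin{equation}\label{Eqp}
 \frac1{p'}=\frac1p+\omega,\qquad
 \omega=\sum_{k<t}\frac{e_k\cdot S_ke_k}{p_k}.
\end{equation}
Here $p_k$ is the value reached at the end of date $k$, and $p_0=1$.

\begin{lemma}\label{LemS}
There is a finitely supported law in $\PP$ which can be realized as follows.
The vector $X(k,t)$ is the sum of random vectors $Y_k$, one for each stage of
date $t$. A shock occurs at no more than one stage, and at each stage:

(a) the probability that no shock has occurred, up to and including this stage,
is $p'$, and on this event $Y_k=S_ke_k$;

(b) if the shock occurs at this stage, then $\sum_k e_k\cdot Y_k/p_k=-1/p$;

(c) if the shock has occurred earlier, then all $Y_k$ vanish.
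\end{lemma}
Proof: Consider a stage. Let $S$ be the block diagonal matrix with blocks
$p_kS_k$, let $e=(e_k/p_k)_k$, and let $g=Se=(S_ke_k)_k$. Then
$\omega=e\cdot Se$. If $\omega=0$, then $g=0$; we take $Y=0$, and no shock
occurs at this stage.

Let $\omega>0$. By the Cauchy--Schwarz inequality, $Q=S-gg^\top/\omega$ is
positive semi-definite. Moreover $e\cdot Qe=0$. After an earlier shock put
$Y=0$. Otherwise let the shock occur with conditional probability $1-p'/p$, and
put
\[
 Y=\begin{cases}
 g&\text{if there is no shock},\\
 -g/(p\omega)+(p-p')^{-1/2}Q^{1/2}\zeta&\text{if there is a shock},
 \end{cases}
\]
where $\zeta$ is a vector of fair signs, independent of each other and of
everything else. Properties (a)--(c) hold. Since $p-p'=pp'\omega$, we have
$E(Y)=0$ and
\[
 E(YY^\top)=\Bigl(p'+\frac{p'}{p\omega}\Bigr)gg^\top+Q
 =\frac{gg^\top}{\omega}+Q=S .
\]

Use the filtration generated by the vectors $Y$ and the shock indicators. At
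any time, the event that no shock has yet occurred is an atom, and all later
vectors $Y$ vanish outside it. Hence the vectors $Y$ of successive stages are
martingale differences. For $j\le k$, the conditional expectation of
$Y_jY_k^\top$ at the end of date $k$ is $E(Y_jY_k^\top)/p_k$ on this atom and
zero elsewhere. It vanishes for $j<k$ and is at most $S_k$ for $j=k$. Products
of vectors from two different stages have conditional mean zero. Summing over
the stages of date $t$ gives ($h_1$)--($h_3$) for this filtration, and the
tower property gives them for $(\FF_t)$.\\

\noindent\textbf{Proof of Theorem \ref{ThA}}
(i) The proportional rule is square integrable, by induction and
Lemma~\ref{LemV}. Put $R(t)=1_{\{\tau>t\}}K(t)/y_t$, so that
$\eta(k)=R(k)z_k$. By (\ref{EqK}) and (\ref{Eqy}),
\[
 R(t)=1_{\{\tau>t-1\}}\bigl(R(t-1)+M(t)/y_t\bigr)_+ .
\]
Since $v_+\ge v$ and $v_+^2\le v^2$, Lemma~\ref{LemV} gives
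\[
 ER(t)\ge ER(t-1),\qquad
 E(R(t)^2)\le E(R(t-1)^2)+\sum_{k<t}w_{k,t}E(R(k)^2).
\]
Consequently
\begin{equation}\label{EqR}
 ER(t)\ge1,\qquad E(R(t)^2)\le Z_t .
\end{equation}
For $\psi\in\mathcal U$, take a supporting line
$\psi(x)/x\ge\lambda_1-\lambda_2x$ at $x=y_tZ_t$. Both $\lambda_1$ and
$\lambda_2$ are non-negative. Therefore
\[
 E(\psi(K(t));\tau>t)\ge\lambda_1y_tER(t)-\lambda_2y_t^2E(R(t)^2)
 \ge y_t(\lambda_1-\lambda_2y_tZ_t)=\frac{\psi(y_tZ_t)}{Z_t}.
\]
The choice $\psi=1$ gives the bound on $P(\tau>t)$.

(ii) For a plan $f$, let $P_f$ be the law of Lemma~\ref{LemS} with one stage
per date and, at date $t$,
\begin{equation}\label{EqPf}
 S_k=\Gamma(k,t),\qquad e_k=z_k/y_t .
\end{equation}
Then (\ref{Eqp}) is the recursion (\ref{EqZ}), so $p_t=1/Z_t$. Follow the
proportional rule, and suppose inductively that, in the absence of a shock,
$K(k)=y_kZ_k$ for $k<t$. On that event $\eta(k)=Z_kz_k=y_te_k/p_k$, and
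\begin{equation}\label{EqStage}
 K(t)=y_t\Bigl(Z_{t-1}+\sum_{k<t}e_k\cdot Y_k/p_k\Bigr).
\end{equation}
By (a), this equals $y_tZ_t$ if there is no shock at $t$. By (b), it equals
zero if there is one. In the latter case underwriting stops, and the equity
remains zero by (c).

Now let $\eta$ be any rule. We construct $f$ recursively. Once
$f_0,\ldots,f_{t-1}$ are known, so is the history without shock up to date $t$,
namely $X(k,r)=\Gamma(k,r)z_k/y_r$. Along this history the equity at $t$ is
$y_tZ_t>0$. Define $f_t$ as the value of $\eta(t)$ on this history, divided by
$y_tZ_t$. Then $f_t\in B_t$. Under $P_f$, the rule $\eta$ and the proportional
rule of $f$ agree before the shock, and both vanish from the shock on. This
proves (ii).\\

\noindent\textbf{Proof of Corollary \ref{CorA}}
Let a rule be feasible. Under the law of Theorem~\ref{ThA}(ii) we have
$EK(t)=y_t$ and $P(\tau>t)=1/Z_t$. The associated plan therefore satisfies
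(\ref{EqProg}), and the worst-case expected result is at most $y_n-K(0)$.

Conversely, let a plan satisfy (\ref{EqProg}), follow its proportional rule,
and let $P\in\PP$. Constraint ($c_2$) holds by (\ref{EqA}). After ruin the
equity has martingale increments, so
$E(K(t);\tau\le t)=E(K(\tau);\tau\le t)\le0$. Together with (\ref{EqR}), this
shows that $E(K(t);\tau>t)\ge\max(EK(t),y_t)$. Hence
\[
 E(U(t+1)-U(t))=(\mu_t\cdot f_t)\,E(K(t);\tau>t)
\]
is at least $c(t)EK(t)$ and at least $y_{t+1}-y_t$. The rule is thus feasible,
and $EU(n)\ge y_n-K(0)$.\\

\noindent\textbf{Proof of Theorem \ref{ThI}}
The first inequality follows from $\PP_0\subset\PP$. For the second, take a
rule which is feasible for $\PP_0$. We construct a law in $\PP_0$ from
independent events $D_{k,t}$. As long as none of these events has occurred, the
history will be deterministic. Let $x_k$ and $\eta_k$ be the equity and the
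business written along that history. At date $t$ put
\[
 m_t=x_{t-1}+\mu_{t-1}\cdot\eta_{t-1},\qquad v_k=|\eta_k|_{k,t}^2,\qquad
 v=\sum_{k<t}v_k,
\]
\[
 \rho_t=\min(v/m_t^2,1),\qquad J=m_t(1+\rho_t).
\]
If $v_k=0$, let $D_{k,t}$ be empty and $X(k,t)=0$. Otherwise let
\[
 P(D_{k,t})=\frac{v_k}{v}\,\frac{\rho_t}{(1+\rho_t)^2},\qquad
 X(k,t)=J\bigl(P(D_{k,t})-1_{D_{k,t}}\bigr)\frac{\Gamma(k,t)\eta_k}{v_k}.
\]
Since $J^2P(D_{k,t})\le v_k$, the Cauchy--Schwarz inequality shows that the
covariance of $X(k,t)$ is at most $\Gamma(k,t)$. So the law is in $\PP_0$. We
have
\[
 x_t=m_t\Bigl(1+\frac{\rho_t}{1+\rho_t}\Bigr)\le J ,
\]
so ruin takes place exactly at the first date at which one of the events
occurs. The sequence $(m_t)$ is non-decreasing.

Put $z_k=P(\tau>k)\eta_k$, $y_t=EK(t)=K(0)+\sum_{k<t}\mu_k\cdot z_k$ and
$f_k=z_k/y_k$. This is a plan, the notation agrees with (\ref{Eqy}), and
($c_1$) gives $\mu_k\cdot f_k\ge c(k)$. Fix $t$, and evaluate $\epsilon$, $L$
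and $L'$ at $t$. Constraint ($c_2$) gives
\[
 \sum_{r\le t}\frac{\rho_r}{(1+\rho_r)^2}\le-\log P(\tau>t)\le L<\frac14 .
\]
Thus $\rho_r\le4L<1$ for $r\le t$, the truncation in the definition of $\rho_r$
is inactive, and $\sum_{r\le t}\rho_r\le L'<1$. For $r\le t$,
\[
 m_r=K(0)+\sum_{k<r}\mu_k\cdot\eta_k+\sum_{1\le j<r}(x_j-m_j)
 \le\frac{y_r}{1-\epsilon}+L'm_r .
\]
By (\ref{EqZ}), $Z_r\le Z_{r-1}(1+\sum_kw_{k,r})$. It follows that
\begin{equation}\label{EqlogZ}
 1-\frac1{Z_t}\le\log Z_t\le\sum_{k<r\le t}w_{k,r}.
\end{equation}
The last sum is at most $\sum_{r\le t}\rho_rm_r^2/y_r^2\le\tilde\epsilon(t)$.
By Corollary~\ref{CorA}, $EU(n)=y_n-K(0)\le V(\tilde\epsilon)$. This proves the
theorem.\\

\noindent\textbf{Proof of Theorem \ref{ThB}}
Let $W^*$ be the right hand side of (\ref{EqW}). The choice $t=n-1$, $\beta=0$
shows that $W^*\ge0$. We call $\{\tau>n,\ K(n)>G\}$ the event of success.

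The first order conditions for $\phi_k$ are
\begin{equation}\label{EqFOC}
 \mu_k\cdot z\le z\cdot H_k\phi_k\quad(z\in B_k),\qquad
 \mu_k\cdot\phi_k=\phi_k\cdot H_k\phi_k=\frac1{a_k}-\frac1{a_{k+1}}.
\end{equation}
They imply that, for $x\in\RR$, $z\in B_k$ and $\beta\ge0$,
\begin{equation}\label{EqMV}
 q_{k+1}^\beta(x+\mu_k\cdot z)-\beta^2z\cdot H_kz\le q_k^\beta(x),
\end{equation}
with equality if $\beta>0$ and $z=a_k(G+\beta^{-1}-x)_+\phi_k$. Indeed, let
$\delta=1+\beta(G-x)$ and $\sigma=\mu_k\cdot\phi_k$. We have
$\delta_+\le(\delta-\beta\mu_k\cdot z)_++\beta\mu_k\cdot z$ and
$\mu_k\cdot z\le(\sigma\,z\cdot H_kz)^{1/2}$. The Cauchy--Schwarz inequality
gives
\[
 \delta_+^2\le(a_{k+1}^{-1}+\sigma)
 \bigl(a_{k+1}(\delta-\beta\mu_k\cdot z)_+^2+\beta^2z\cdot H_kz\bigr),
\]
which is (\ref{EqMV}). The case of equality follows by substituting
$\beta z=a_k\delta_+\phi_k$.

\medskip
{\em Step 1: the guarantee.} Follow the rule (\ref{EqRule}) under a law
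$P\in\PP$, and write $q_r=q_r^\beta$. The rule is square integrable. Let $r>t$.
Since $\beta\ge\beta_r$, we have $q_r\le0$ on $]-\infty,0]$. Also
$q_r(x+m)\ge q_r(x)+q_r'(x)m-\beta^2a_rm^2$. These facts, Lemma~\ref{LemV} and
the case of equality in (\ref{EqMV}) give
\begin{align*}
 E(q_r(K(r));\tau>r)&\ge E(q_r(K(r));\tau>r-1)\\
 &\ge E(q_{r-1}(K(r-1));\tau>r-1)\\
 &\quad+\beta^2E\bigl(\eta(r-1)\cdot H_{r-1}\eta(r-1)\bigr)
 -\beta^2a_r\sum_{k<r}E(|\eta(k)|_{k,r}^2).
\end{align*}
Sum over $r=t+1,\ldots,n$. By the definition of $H_k$, the terms containing
$\eta(k)$ with $k\ge t$ cancel. For $k<t$, (\ref{EqR}) gives
$E(|\eta(k)|_{k,r}^2)\le Z_k|z_k|_{k,r}^2$. Since $q_n\le1_{]G,\infty[}$, we
obtain
\[
 P(\text{success})\ge E(q_t(K(t));\tau>t)-\beta^2A_t .
\]
Because $\beta\le\beta_t$, the function $q_t$ is a prudent utility. By
(\ref{EqA}), the right hand side is at least $F_t(\beta)$.

The value $\beta=0$ is reached by continuity when $\beta_t>0$. When
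$\beta_t=0$, we have $a_t=1$ and $F_t(0)=0$. Hence $W(G)\ge W^*$.

\medskip
{\em Step 2: a family of upper bounds.} Fix an arbitrary rule, and let $f$ be
the plan constructed from it in the proof of Theorem~\ref{ThA}(ii). For
$1\le t\le n$ and $0\le\theta\le1$, put
\[
 v_t=\sum_{k<t}Z_k|z_k|_{k,t}^2=y_t^2(Z_t-Z_{t-1}),
\]
\[
 Z_{t,\theta}=Z_{t-1}+\theta v_t/y_t^2,\qquad
 A_{t,\theta}=A_t+(1-\theta)a_tv_t,
\]
\[
 F_{t,\theta}(\beta)=\frac{q_t^\beta(y_tZ_{t,\theta})}{Z_{t,\theta}}
 -\beta^2A_{t,\theta}.
\]
We claim that, for every such $t$ and $\theta$,
\begin{equation}\label{EqUp}
 \inf_{P\in\PP}P(\text{success})\le\sup_{\beta\ge0}F_{t,\theta}(\beta).
\end{equation}
Write $\pi=1/Z_{t,\theta}$, $x=y_tZ_{t,\theta}$ and $A=A_{t,\theta}$. Let
$\kappa=(x-G)_+/A$ if $A>0$, and $\kappa=0$ if $A=0$. We apply Lemma~\ref{LemS}
with two stages at date $t$ and one stage at every other date.
\begin{itemize}
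\item First phase. At the dates before $t$, use (\ref{EqPf}). At the first
 stage of date $t$, use $S_k=\theta\Gamma(k,t)$ and $e_k=z_k/y_t$.
\item Second phase. At the second stage of date $r=t$, use
 $S_k=(1-\theta)\Gamma(k,t)$, and at the dates $r>t$ use $S_k=\Gamma(k,r)$. In
 both cases put $e_k=-\kappa a_rz_k$ for $k<t$, and $e_k=-a_r\phi_k$ for
 $t\le k<r$.
\end{itemize}
As in (\ref{EqStage}), a shock in the first phase brings the equity to zero and
causes ruin. With probability $\pi$ there is no such shock, and then the equity
after the first phase is $x$. In particular $P(\text{success})\le\pi$. If $x>G$
and $A=0$, then $\sup_\beta F_{t,\theta}=\pi$, and (\ref{EqUp}) holds. We
exclude this case from now on.

If there is no shock at all, then $\eta(k)=Z_kz_k$ for $k<t$. Whatever the rule
does at the later dates, (\ref{EqFOC}) gives
\[
 K(n)=x-\kappa A+\sum_{k\ge t}\eta(k)\cdot(\mu_k-H_k\phi_k)\le G .
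\]
Hence $P(\text{success})\le\pi-p_n$. To compute $p_n$, divide the increment of
$1/p$ at date $r$ of the second phase by $a_r$, and sum over $r$. By
(\ref{Eqp}) and (\ref{EqFOC}),
\[
 \frac1{a_t}\Bigl(\frac1{p_t}-\frac1\pi\Bigr)
 +\sum_{r>t}\frac1{a_r}\Bigl(\frac1{p_r}-\frac1{p_{r-1}}\Bigr)
 =\kappa^2A+\sum_{t\le k<n}\frac1{p_k}\Bigl(\frac1{a_k}-\frac1{a_{k+1}}\Bigr).
\]
The terms containing $p_t,\ldots,p_{n-1}$ cancel, and we are left with
\[
 \frac1{p_n}=\frac1{a_t\pi}+\kappa^2A .
\]
If $x\le G$, then $\pi-p_n=\pi(1-a_t)=F_{t,\theta}(0)$. If $x>G$, then
\[
 \pi-p_n=\pi-\frac{\pi a_tA}{A+\pi a_t(x-G)^2}=F_{t,\theta}(\beta)
 \quad\text{for}\quad\beta=\frac{\pi a_t(x-G)}{A+\pi a_t(x-G)^2}.
\]
This proves (\ref{EqUp}).

\medskip
{\em Step 3: the choice of $t$ and $\theta$.} Clearly $F_{t,1}=F_t$. We need
two more relations:
\begin{equation}\label{EqTwo}
 F_{t,0}(\beta)\le F_{t-1}(\beta)\quad(\beta\ge0),\qquad
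 F_{t,\theta}(\beta_t)\le F_t(\beta_t)\le W^* .
\end{equation}
The first follows from (\ref{EqMV}), with $k=t-1$, $x=y_{t-1}Z_{t-1}$ and
$z=Z_{t-1}z_{t-1}$, because
$A_{t,0}=A_{t-1}+Z_{t-1}\,z_{t-1}\cdot H_{t-1}z_{t-1}$. For the second, if
$\beta_t=0$, then $F_{t,\theta}(0)=F_t(0)=0$. If $\beta_t>0$, then $t<n$ and
$F_t(\beta_t)\le W^*$ by definition. With $b=G+\beta_t^{-1}$, we then have
$a_t\beta_t^2=b^{-2}$ and
\[
 q_t^{\beta_t}(x)=2x/b-x^2/b^2+(x/b-1)_+^2 .
\]
Since $y_t^2Z_{t,\theta}+(1-\theta)v_t$ does not depend on $\theta$, the number
$F_{t,\theta}(\beta_t)$ is a constant plus
$(y_tZ_{t,\theta}/b-1)_+^2/Z_{t,\theta}$. It is therefore non-decreasing in
$\theta$, which proves (\ref{EqTwo}).

The functions $F_t$ and $F_{t,\theta}$ are concave and continuously
differentiable in $\beta$, and $F_{t,\theta}'(\beta_t)$ is continuous in
$\theta$. Since $K(0)\le G$, we have $F_0'(\beta_0)\le0$. If
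$F_t'(\beta_t)\le0$ for all $t$, then
$F_n'(0)=2(y_nZ_n-G)/Z_n\le0$, and success has probability zero under $P_f$.
Otherwise, let $t\ge1$ be the first date with $F_t'(\beta_t)>0$. There are two
cases.

If $F_{t,0}'(\beta_t)\le0$, choose $\theta$ with $F_{t,\theta}'(\beta_t)=0$. By
concavity and (\ref{EqTwo}),
\[
 \sup_{\beta\ge0}F_{t,\theta}(\beta)=F_{t,\theta}(\beta_t)\le W^* .
\]
If $F_{t,0}'(\beta_t)>0$, choose $\theta=0$. Concavity, (\ref{EqTwo}) and
$F_{t-1}'(\beta_{t-1})\le0$ give
\[
 \sup_{\beta\ge0}F_{t,0}(\beta)=\sup_{\beta\ge\beta_t}F_{t,0}(\beta)
 \le\sup_{\beta\ge\beta_t}F_{t-1}(\beta)
 =\sup_{\beta_t\le\beta\le\beta_{t-1}}F_{t-1}(\beta)\le W^* .
\]
In both cases (\ref{EqUp}) shows that the rule guarantees at most $W^*$. This
proves the theorem.\\

\noindent\textbf{Proof of Remark \ref{RmB}}
The lower bounds hold on $\PP_0\subset\PP$. In the laws used for the upper
bounds, replace the vectors $X(t-1,t)$ by independent ones, each having the
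conditional law of $X(t-1,t)$ given that there is no shock before date $t$. The
new law is in $\PP_0$. Nothing changes up to and including the date of the
first shock, and the equity is constant after ruin. The upper bounds use no
other property.\\

\noindent\textbf{Proof of Theorem \ref{ThC}}
(i) We use Corollary~\ref{CorA}. Choose $g\in B$ with $|g|^2=L/T$ and
$\mu\cdot g=s\sqrt{L/T}$. Since $L\le\epsilon/(1-\epsilon)$, we have
$\mu\cdot g\le1/4$. For the plan $f_k=g/(1-\mu\cdot g)$, $k<T$, we have
$z_k=y_{k+1}g$ and $w_{k,t}\le|g|_{k,t}^2$. So $\log Z_n\le L$ by
(\ref{EqlogZ}), and
\[
 \log(y_n/K(0))=-T\log(1-\mu\cdot g)\ge s\sqrt{LT}.
\]

Conversely, take a plan with $\log Z_n\le L$. Put $w_k=\sum_tw_{k,t}$, with
$w_k=0$ for $k\ge T$, and put $y_t=y_n$ for $t>n$. The sequence $(y_t)$ is
non-decreasing and $\sum_kw_k\le Z_n-1\le\epsilon/(1-\epsilon)$. Moreover
\begin{equation}\label{Eqdy}
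 y_{k+1}-y_k\le s|z_k|\le s\sqrt{w_k}\,y_{k+d}.
\end{equation}
Let $\sigma_k=s\sum_{k\le r<k+d}\sqrt{w_r}$. Then $\sigma_k\le1/4$ and
$y_{k+d}-y_k\le\sigma_ky_{k+2d}$. Backward induction gives $y_{k+d}\le2y_k$ for
all $k$, and hence $y_{k+d}\le(1+4\sigma_k)y_k$. Inserting this in
(\ref{Eqdy}), we get
\begin{equation}\label{Eqlogy}
 \log\frac{y_n}{K(0)}\le s\sum_k\sqrt{w_k}+4s^2d\sum_kw_k
 \le s\sum_{k<T}\sqrt{w_k}+\frac14 .
\end{equation}
Let $Z^{(k)}$ be the partition function of the intervals contained in $]k,n]$,
with $Z^{(k)}=1$ for $k\ge n$. Then $Z^{(0)}=Z_n$ and
\[
 Z^{(k)}-Z^{(k+1)}=\sum_tw_{k,t}Z^{(t)}\ge w_kZ^{(k+d)}.
\]
Put $\ell_k=\log(Z^{(k)}/Z^{(k+1)})$ and $\Lambda_k=\sum_{k\le r<k+d}\ell_r$.
Then $\sum_k\ell_k\le L$ and $w_k\le\ell_ke^{\Lambda_k}$. By convexity,
$e^{\Lambda_k/2}\le1+\Lambda_k(e^{L/2}-1)/L$. Since $\sum_k\Lambda_k\le dL$, it
follows that
\[
 \sum_{k<T}\sqrt{w_k}\le\sqrt{LT}+d\sqrt L\,(e^{L/2}-1).
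\]
Together with (\ref{Eqlogy}), this proves (i).

(ii) Let $\rho=1/(1+s^2)$ and $m=\mu\cdot\eta(t)$. By the triangle inequality
for standard deviations and the Cauchy--Schwarz inequality,
\[
 \operatorname{Var}K(t+1)\ge\operatorname{Var}(K(t)+m)+\frac{E(m^2)}{s^2}
 \ge\rho\operatorname{Var}K(t)+\frac{(Em)^2}{s^2}.
\]
Put $\alpha_t=(\operatorname{Var}K(t))^{1/2}/EK(t)$ and
$g_t=1-EK(t)/EK(t+1)\ge0$. Then
$\alpha_{t+1}^2\ge\rho(1-g_t)^2\alpha_t^2+g_t^2/s^2$. This gives
$g_t\le s\alpha_{t+1}\le1/4$ and, again by the Cauchy--Schwarz inequality,
\[
 \alpha_{t+1}\ge\rho(1-g_t)\alpha_t+\sqrt\rho\,g_t .
\]
Summing, and using $\sum_t\alpha_t^2\le\epsilon$, we obtain
\[
 \sqrt\rho\sum_{t<T}g_t\le(1-\rho)\sqrt{\epsilon T}+\sqrt\epsilon+s\epsilon .
\]
Finally, $\log(EK(T)/K(0))\le\sum_t(g_t+g_t^2)\le\sum_tg_t+s^2\epsilon$, and
$(1-\rho)/\sqrt\rho=s^2/\sqrt{1+s^2}$. This proves (ii).\\

\noindent\textbf{Proof of Theorem \ref{ThD}}
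Here $n=T$, $A_t=0$ and $a_t=(1+s^2)^{t-T}$. Put $v=ts^2$ and $\ell=\log Z_t$.
For $\beta_{t+1}\le\beta\le\beta_t$ we have, uniformly,
\[
 a_t(1+\beta G)^2=1+o(1),\qquad
 \frac{\beta G}{1+\beta G}=c+o(1),\quad\text{where }
 c=c(v)=1-e^{-(\Theta-v)/2}.
\]
Since $F_t(\beta)\le e^{-\ell}$, it suffices to take the limit for bounded
$\ell$. In that range,
\[
 F_t(\beta)=e^{-\ell}\bigl[1-(1-c\,y_te^\ell/G)_+^2\bigr]+o(1),
\]
and the main term is non-decreasing in $y_t$. Let
$\ell_k=\log(1+w_{k,k+1})$, so that $\ell=\sum_{k<t}\ell_k$. For small $s$,
\[
 \log\frac{y_t}{K(0)}\le-\sum_{k<t}\log\bigl(1-s\sqrt{e^{\ell_k}-1}\bigr)
 =s\sum_{k<t}\sqrt{\ell_k}+O(s).
\]
Equality holds for plans on a ray of maximal Sharpe ratio, and such plans
realize all bounded choices of the $\ell_k\ge0$. For $t\ge1$ and given $\ell$,
the largest value of $\log(y_t/K(0))$ is therefore $\sqrt{v\ell}+O(s)$. By
Theorem~\ref{ThB}, $W(G)$ converges to the maximum over $0\le v\le\Theta$ and
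$\ell\ge0$ of
\[
 \Phi(v,\ell)=e^{-\ell}\bigl[1-(1-c\xi)_+^2\bigr],\qquad
 \xi=xe^{\sqrt{v\ell}+\ell}.
\]

We show that $\xi=1$ at a maximum. Since $\Phi(0,0)>0$, we have $v<\Theta$
there. If $c\xi\ge1$, then $\ell>0$ and $\partial_\ell\Phi=-\Phi<0$, which is
impossible. So $c\xi<1$, and near the maximum
\[
 \Phi=2h-h^2e^\ell,\qquad h=cxe^{\sqrt{v\ell}},
\]
an expression with positive derivative in $h$. If exactly one of $v$ and $\ell$
is zero, then increasing it raises $\Phi$ at an infinite rate. At the origin,
the derivative along $\ell=\alpha^2v$, with $\alpha=(1-c(0))/c(0)$, is
$h\alpha(1-x)>0$. The maximum is thus interior. With $\alpha=\sqrt{\ell/v}$,
the equation $\partial_v\Phi=0$ gives $c(1+\alpha)=1$, and
$\partial_\ell\Phi=0$ gives $c\xi(1+\alpha)=1$. Hence $\xi=1$.

The curve $\xi=1$ is parametrized by
\[
 \ell=\gamma\log\frac1x,\qquad v=\frac{(1-\gamma)^2}{\gamma}\log\frac1x,
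 \qquad0<\gamma\le1 .
\]
On it, $\Phi=e^{-\ell}(1-e^{v-\Theta})=x^\gamma-e^{-\Theta}x^{2-1/\gamma}$. The
last expression is negative when $v>\Theta$, so the restriction $v\le\Theta$
can be dropped. This proves the theorem.

\end{document}
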